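# On the Exact Price of Topological Mismatch Between Latent and Data Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Manifold-based defenses use a generative model to return a perturbed input to the data manifold. An invertible model must become ill-conditioned when its latent and data distributions have non-homeomorphic supports, and this has motivated topology-aware latent distributions. We determine how much any such choice helps. For every pair of closed connected manifolds in a sufficiently high ambient dimension, observed with noise, the least bi-Lipschitz constant that achieves total variation error $\varepsilon$ is $\varepsilon^{-1/r}$, up to logarithmic factors. Here $r$ is an explicit homotopy invariant of the pair. It takes every value in $\{3,4,\dots,\infty\}$ and is not determined by homology or homotopy groups. If the defense must never output an out-of-manifold point, the answer is $\varepsilon^{-1/s}$ for a second, asymmetric invariant $s$. Both costs are polylogarithmic exactly when the two manifolds are homotopy equivalent, even if the supports are not homeomorphic.

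## 1 Introduction

Small adversarial perturbations can change the prediction of a learned classifier. One family of defenses assumes that natural data lie near a low-dimensional manifold and moves each input back to it before classifying (Ilyas et al., 2017; Samangouei et al., 2018). Since the manifold is unknown, a generative model stands in for it.

Jang, Jha and Jha (2020) argued that this model should be aware of the topology of the data. They compared the components and Betti numbers of density superlevel sets, and they improved the defense by giving the latent distribution one component per class. Their work leaves open what awareness should consist of. A latent manifold can agree with the data in its components, its loops, its homology, or its homeomorphism type. We therefore ask:

> Which topological information must the latent distribution contain, and what is the cost of the information it lacks?

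We answer both parts for reversible models, measuring cost by the bi-Lipschitz constant.

**Contributions and Roadmap.** Section 2 reviews earlier work, and Section 3 fixes the data model. Section 4 defines two integers $r$ and $s$ for any latent manifold and data manifold. It shows that they are the exact exponents of the cost of fitting the data (Theorem 1) and of fitting it without out-of-manifold artifacts (Theorem 2). It follows that the homotopy type is both necessary and sufficient to avoid a polynomial cost (Corollary 1). Section 5 computes examples.

## 2 Related work

### 2.1 Generative models

The closest result is due to Cornish et al. (2020). If the latent and data supports are not homeomorphic, the bi-Lipschitz constants of increasingly accurate models tend to infinity. Their theorem gives no rate. Large constants matter because they make flows numerically non-invertible (Behrmann et al., 2021).

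Quantitative lower bounds are known for Gaussian latents and separated modes (Tanielian et al., 2020; Salmona et al., 2022), and for targets with very dense or very sparse regions (Verine et al., 2022). These bounds do not compare the topologies of two connected manifolds.

On the constructive side, Falorsi et al. (2018) and van Hulst et al. (2026) design latent spaces with prescribed topology. Puthawala et al. (2022) prove approximation theorems when a homeomorphic latent manifold is available. Kvalheim and Sontag (2024) show that autoencoders can avoid topological obstructions outside a set of small measure. Our results give matching rates for an arbitrary latent manifold, including one that is only partly correct.

### 2.2 Topology in manifold-based defenses

The arguments of Jang et al. (2020) assume that the model carries superlevel sets to superlevel sets. This holds for volume-preserving maps but not in general. We use their data model and allow arbitrary Jacobians.

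Our proofs draw on several classical ideas.

- Comparing spaces through their skeleta goes back to Whitehead (1949).
- Moving a skeleton at random to avoid a small set is a method of Federer and Fleming (1960) and White (1988). We combine it with quantitative simplicial approximation, as in Chambers et al. (2018).
- The constructions use one-dimensional rearrangements (Moser, 1965), changes of critical values (Milnor, 1965), and thickenings (Wall, 1966, 1971).
- The homotopy equivalent case uses a finite form of the swindle of Mazur (1961) and Stallings (1965).

## 3 Background

### 3.1 Requirements

Let $M,M'\subset\mathbb R^n$ be closed connected smooth submanifolds of dimension at most $d$, where $d\ge1$. They are the *data manifold* and the *latent manifold*, and either may be a point. Primes always mark latent objects. The manifolds carry probability measures $\mu,\mu'$ with positive continuous densities.

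Fix $\tau\in(0,1]$ with $5\tau$ below the reach of both manifolds. Write $\Delta(x)$ for the distance from $x$ to $M$, and put $N_t=\{\Delta\le t\}$ and $N=N_{5\tau}$. The nearest-point projection $\pi:N\to M$ is smooth.

### 3.2 Extending density

The data density $p$ is the convolution of $\mu$ with a noise density proportional to $e^{-\omega(|y|/\sigma)}$. We allow two kinds of noise.

- **Bounded noise:** $\omega(t)=t^2/(1-t^2)$ for $t<1$, $\omega=\infty$ otherwise, and $\sigma\le\tau$.
- **Gaussian noise:** $\omega(t)=t^2/2$.

The latent density $q$ is obtained from $\mu'$ in the same way, with scale $\sigma'$ and either kind of noise.

Constants $c,C>0$ depend only on $n,M,M',\mu,\mu',\tau$. An accuracy $\varepsilon$ is *allowed* if $\varepsilon\le c$ and every Gaussian noise scale in use is at most $\sqrt{c/\log(1/\varepsilon)}$. For bounded noise, all small $\varepsilon$ are allowed. Put
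$$B=\frac{\log(1/\varepsilon)}{\min(\sigma,\sigma')}.$$

### 3.3 Generative models

A *model* is a bi-Lipschitz homeomorphism $G$ of $\mathbb R^n$. Its *distortion* is $\max(\operatorname{Lip}G,\operatorname{Lip}G^{-1})$. Let $\mathcal L(\varepsilon)$ be the infimum of the distortion over models with
$$\operatorname{TV}(G_\#q,\,p)\le\varepsilon .$$

### 3.4 Invert and classify (INC)

We consider INC with a threshold on the latent density. It replaces an input by a nearest point of the search set $G(\{q\ge\varepsilon\})$.

Call $G$ *artifact-free* if this set lies in $N$. In that case INC never leaves the tube around the data manifold. Otherwise some input farther than $5\tau$ from $M$ passes through INC unchanged. Let $\mathcal L_{\rm af}(\varepsilon)$ be the infimum of Section 3.3 taken over artifact-free models.

## 4 Topological properties and the distortion of generative models

The proofs for this section are in Appendix B.

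### 4.1 Comparing manifolds through their skeleta

Give both manifolds cell structures, and let $M^{(k)}$ denote the $k$-skeleton.

**Definition 1 (Matching).** A *$k$-matching* is a pair of cellular maps
$$f:M^{(k)}\to M',\qquad g:M'^{(k)}\to M$$
such that $gf$ and $fg$, restricted to the skeleta of dimension $\lfloor (k-1)/2\rfloor$, are homotopic to the inclusions into $M$ and $M'$.

The matching is *safe* if, in addition, $g$ extends to all of $M'$ and $gf$ is homotopic to the inclusion on all of $M^{(k)}$.

**Definition 2 (Orders of mismatch).** Let $r$ be the least $k$ for which there is no $k$-matching. Let $s$ be the least $k$ for which there is no safe $k$-matching. The value is $\infty$ if there is no such $k$.

Composing a matching with cellular homotopy equivalences gives a matching, by cellular approximation. So $r$ and $s$ depend only on the two homotopy types.

Constant maps form a $2$-matching, so $r\ge3$. Also $1\le s\le r$. A $(2d+1)$-matching is a homotopy equivalence. Hence either $M\simeq M'$ and $r=s=\infty$, or $r\le2d+1$.

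### 4.2 Main theorem

We use the convention $1/\infty=0$.

**Theorem 1.** If $n\ge2d+4$, then for every allowed $\varepsilon$,
$$B^{-C}\varepsilon^{-1/r}\;\le\;\mathcal L(\varepsilon)\;\le\;B^{C}\varepsilon^{-1/r}.$$
The upper bound is achieved by a smooth diffeomorphism. The lower bound holds for every $n$, and also when total variation is replaced by Kullback–Leibler divergence.

The two dimensions in Definition 1 have a geometric source. At distortion $L$, about $L^k$ sample points suffice to follow a $k$-cell through the model. Following a homotopy of an $i$-cell to the other space and back takes about $L^{2i+1}$ points. Each point meets the error set with probability about $\varepsilon$. The upper bound says that there is no further obstruction.

### 4.3 Application to the defense

**Theorem 2.** If $n\ge2d+4$, then for every allowed $\varepsilon$,
$$B^{-C}\varepsilon^{-1/s}\;\le\;\mathcal L_{\rm af}(\varepsilon)\;\le\;B^{C}\varepsilon^{-1/s}.$$
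The lower bound holds for every $n$.

**Corollary 1.** Fix $p$ and $q$ with bounded noise, and let $n\ge 2d+4$. As $\varepsilon\to0$, the following are equivalent.

1. $M$ and $M'$ are homotopy equivalent.
2. $\mathcal L_{\rm af}(\varepsilon)\le(\log(1/\varepsilon))^{O(1)}$.
3. $\mathcal L(\varepsilon)=O(\varepsilon^{-1/(2d+2)})$.

The class-aware training of Jang et al. fits one latent component to each class with a single model. The theorems extend to that setting.

**Corollary 2.** Consider $l$ pairs $(M_i,M_i')$ as above, with $n\ge2d+4$, disjoint data tubes and disjoint latent tubes. Require one model to satisfy the conditions of Sections 3.3 and 3.4 class by class. Then Theorems 1 and 2 hold with $r=\min_i r_i$ and $s=\min_i s_i$.

## 5 Examples

We apply the theorems to three questions.

- **(Q1)** Is it enough to match homology or homotopy groups?
- **(Q2)** Does partial topological information help?
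- **(Q3)** Must the supports be homeomorphic for the cost to be small?

| Latent $M'$ | Data $M$ | $r$ | $s$ |
|---|---|---|---|
| $S^3$ | $SO(3)$ | 3 | 1 |
| $S^2\times S^2$ | $\mathbb{CP}^2\#\overline{\mathbb{CP}^2}$ | 5 | 2 |
| point | first nonzero homotopy group in degree $j$ | $2j+1$ | $j$ |
| $\mathbb{RP}^{m-1}$, $m\ge3$ | $\mathbb{RP}^{m}$ | $m$ | $m$ |
| $\mathbb{RP}^{m}$, $m\ge3$ | $\mathbb{RP}^{m-1}$ | $m$ | 1 |
| lens space $L(7,1)$ | $L(7,2)$ | $\infty$ | $\infty$ |

The computations use two observations. A $k$-matching induces isomorphisms on $\pi_i$ for $i\le\lfloor(k-1)/2\rfloor$. In a safe $k$-matching, $g:M'\to M$ is onto on $\pi_i$ for $i\le k$. In the first three rows, constant maps supply the matchings of lower order.

**(A1)** No. The first pair has equal Betti numbers but different fundamental groups.

The second pair has isomorphic homology groups and isomorphic homotopy groups. A map between these two manifolds inducing an isomorphism on $\pi_2=H_2$ would identify their unimodular intersection forms up to sign. This is impossible, since one form is even and the other is odd.

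In both rows the exponents are no better than those of a single Gaussian.

**(A2)** Yes. The common skeleton $\mathbb{RP}^{m-1}$ gives an $(m-1)$-matching, which is safe in the fourth row. By the Borsuk–Ulam theorem, no map $\mathbb{RP}^m\to\mathbb{RP}^{m-1}$ is nontrivial on $\pi_1$. This gives both projective rows, so every exponent $r\ge3$ occurs.

The two rows have the same fitting exponent but very different exponents for the defense.

**(A3)** No. These lens spaces are homotopy equivalent but not simple homotopy equivalent (Cohen, 1973). By Chapman (1974), their closed tubes are not homeomorphic. With bounded noise, the theorem of Cornish et al. therefore forces the distortion to diverge. Corollary 1 shows that it need only diverge polylogarithmically.

## 6 Conclusion

Under the manifold assumption, the topological information that a reversible model needs is the homotopy type of each class. When the latent manifold has a different homotopy type, $r$ gives the price of fitting the data and $s$ gives the price of doing so without artifacts in the INC search set.

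## A Mathematical background

In this appendix $n\ge2d+4$. A map is *$k$-connected* if it is bijective on $\pi_i$ for $i<k$ and surjective on $\pi_k$.

A *domain* is a compact smooth $n$-dimensional submanifold of $\mathbb R^n$. It is *thin* if it has a handle decomposition with all indices at most $d$. We write $D\prec_k\hat D$ if $D\subset\operatorname{int}\hat D$ and $\hat D$ is obtained from $D$ by adding a collar and handles of index at least $k$. An embedding of a domain in $\mathbb R^n$ is *untwisted* if its derivative, as a map to $GL_n$, is homotopic to the constant identity.

Besides isotopy extension and uniqueness of collars, we use three standard results.

- **(F1)** Tubes around $M$ and $M'$ are thin. Every finite complex of dimension at most $d$ is homotopy equivalent to a thin domain (see Wall, 1966).
- **(F2)** For a domain $D$ and an open set $U\subset\mathbb R^n$, the map $e\mapsto(e,De)$ identifies regular homotopy classes of immersions $D\to U$ with homotopy classes of maps $D\to U\times GL_n$ (Phillips, 1967).
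- **(F3)** Let $Y$ be a compact connected $n$-manifold and $\Sigma$ a union of boundary components. If $\Sigma\to Y$ is $k$-connected and $k\le n-4$, then $Y$ is built on $\Sigma$ with handles of index greater than $k$ (Wall, 1971).

**Lemma 1.** Let $D\subset\operatorname{int}\hat D$ be connected domains with $D$ thin. If the inclusion is $k$-connected and $k\le d$, then $D\prec_{k+1}\hat D$.

*Proof.* Let $Y=\hat D\setminus\operatorname{int}D$. Turning the handles of $D$ upside down builds $D$ from $\partial D$, and $\hat D$ from $Y$, with handles of index at least $n-d$. Both inclusions are therefore bijective on $\pi_i$ for $i\le d$. So $\partial D\to Y$ is $k$-connected, and (F3) applies. ∎

**Lemma 2.** Let $D$ be thin and $U\subset\mathbb R^n$ open. Every map $D\to U$ is homotopic to an untwisted embedding. Two homotopic untwisted embeddings differ by a compactly supported isotopy of $U$.

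*Proof.* By (F2) we obtain an immersion in the first case and a regular homotopy $e_t$ in the second.

Take a Morse function giving the handle decomposition of $D$, and let $S$ be the union of its descending discs. This is a compact finite union of submanifolds of dimension at most $d$. The downward gradient flow shrinks $D$ into any neighborhood of $S$.

The immersions are uniformly injective at short range. The remaining triples $(x,y,t)\in S\times S\times[0,1]$ form a set of dimension at most $2d+1<n$. After a small generic perturbation, every $e_t$ is therefore injective on $S$, and hence on a common neighborhood of $S$.

Precomposing with the shrinking map gives an embedding in the first case. In the second it gives an isotopy whose ends are isotopic to the original embeddings. Isotopy extension completes the proof. ∎

## B Proofs

### B.1 Conventions and density estimates

Put $H=\log(1/\varepsilon)$. We may assume $H\ge2$ and $B\ge2$. An object is *fixed* if it does not depend on $\varepsilon,\sigma,\sigma'$. We write $a\lesssim b$ for $a\le B^Cb$, and $a\asymp b$ if also $b\lesssim a$. Dots denote derivatives in one variable.

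**Lemma 3.** Let $w(t)=e^{-\omega(t/\sigma)}+\varepsilon$. Then
$$|\dot w|\lesssim w,\qquad p+\varepsilon\asymp w(\Delta),\qquad|\nabla p|\lesssim p+\varepsilon .$$
Moreover $w(\tau)\le2\varepsilon$, $p(\{\Delta>\tau\})\le\varepsilon$, and $p<\varepsilon$ outside $N$. The same statements hold for $q$.

*Proof.* Both noise profiles satisfy $\dot\omega\le2(1+\omega)^2$. Also
$$(1+\omega)^2e^{-\omega}\le(1+H)^2(e^{-\omega}+e^{-H}).$$
This gives $|\dot w|\lesssim w$.

The normalizing constant $Z$ of the noise satisfies $Z\asymp1$, and
$$Zp(x)+\varepsilon=\int w(|x-y|)\,d\mu(y).$$
The gradient bound follows. The integral is at most $w(\Delta(x))$. Restricting it to a ball of radius $B^{-C}$ around a nearest point of $M$ shows that it is $\gtrsim w(\Delta(x))$.

The last three claims are immediate for bounded noise. For Gaussian noise they follow from the Gaussian tail bound when $c$ is small. ∎

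### B.2 The lower bounds

The integral $\int(\sqrt p-\sqrt{G_\#q})^2$ is at most twice the total variation distance, and at most the Kullback–Leibler divergence. So the next proposition, with $k=r$ or $k=s$, proves the lower bounds for finite orders. For infinite orders they hold because distortion is at least $1$.

**Proposition 1.** Let $1\le k\le2d+1$. Suppose that $G$ has distortion $L$ and $\int(\sqrt p-\sqrt{G_\#q})^2\le2\varepsilon$. If $B^CL^k\varepsilon<1$ for a sufficiently large $C$, then a $k$-matching exists. If $G$ is also artifact-free, a safe one exists.

*Proof.* Let $F=G^{-1}$. From $a\le2b+2(\sqrt a-\sqrt b)^2$ we get, for all Borel sets $S$,
$$p(GS)\le2q(S)+4\varepsilon,\qquad q(S)\le2p(GS)+4\varepsilon.$$
In particular, the set $\mathcal E=\{z:G(z)\notin N_\tau\}$ has $q(\mathcal E)\lesssim\varepsilon$.

Choose $\eta\asymp1$ with $\eta\le\tau$, so small that $w$ and $w'$ change by at most a factor $2$ over distance $\eta$. Let $a,a'$ be independent and uniform in the ball of radius $\eta$. For $x\in M$, the density of $x+a$ is $\lesssim p+\varepsilon$. Hence
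$$\Pr[F(x+a)\in S]\lesssim q(S)+\varepsilon. \tag{1}$$

*Step 1: the maps.* Take an $(\eta/L)$-net of $M^{(k)}$ with $\lesssim L^k$ points. By (1), except with probability $\lesssim L^k\varepsilon$, the map $x\mapsto F(x+a)$ sends the net into $N'_\tau$. It then sends $M^{(k)}$ into $N'_{2\tau}$. On this event put $f_0(x)=\pi'F(x+a)$, which is $O(L)$-Lipschitz.

We use smooth triangulations of $M$ and $M'$. Subdivide $M^{(k)}$ edgewise at scale $c/L$, so that only finitely many simplex shapes occur up to scaling. Then $f_0$ has a simplicial approximation $f=f_1$. For measurability, take the first one in a fixed ordering.

The map $f$ is cellular and $O(L)$-Lipschitz. The linear homotopy $f_t$ inside the simplices of $M'$ is $O(L)$-Lipschitz in $x$ and $O(1)$-Lipschitz in $t$. All of this depends only on $a$.

Symmetrically, $a'$ gives $g_0(z)=\pi G(z+a')$ on $M'^{(k)}$ and a cellular map $g\simeq g_0$.

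*Step 2: the homotopies.* Put $z=F(x+a)$ and define
$$\Gamma_t(x)=\begin{cases}z+ta', &0\le t\le1,\\ z+(t-1)(\pi'z-z)+a', &1\le t\le2,\\ f_{t-2}(x)+a', &2\le t\le3.\end{cases}$$
We claim that, for each $(x,t)$, the probability that Step 1 succeeds and $\Gamma_t(x)\in\mathcal E$ is $\lesssim\varepsilon$.

For $t\ge2$, condition on $a$. The point $f_{t-2}(x)+a'$ has bounded support and density $\lesssim q+\varepsilon$, which proves the claim.

For $t\le2$, apply (1) conditionally on $a'$. This lets us replace $z$ by an independent sample from $q$, on the event $z\in N'_{2\tau}$. For $t\le1$, the resulting point has density $\lesssim q+\varepsilon$ by the choice of $\eta$. For $1\le t\le2$, moving toward $\pi'z$ does not increase $\Delta'$. So the density at $y$ is at most
$$C\eta^{-n}\,q\big(\{\Delta'(y)-\eta\le\Delta'\le2\tau\}\big)\lesssim w'(\Delta'(y))\lesssim q(y)+\varepsilon .$$
Both densities are supported in $N'_{3\tau}$. Integrating over $\mathcal E$ proves the claim.

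Let $i=\lfloor(k-1)/2\rfloor$. The map $G\Gamma_t(x)$ is $O(L^2)$-Lipschitz in $x$ and $O(L)$-Lipschitz in $t$. Take a net of $M^{(i)}\times[0,3]$ with spacings $c/L^2$ and $c/L$. It has $O(L^{2i+1})=O(L^k)$ points. By the claim, except with probability $\lesssim L^k\varepsilon$, the whole image of $G\Gamma$ lies in $N_{2\tau}$.

Then $\pi G\Gamma_t$ is a homotopy from $\pi(\cdot+a)$ to $g_0f$ on $M^{(i)}$. The first map is homotopic to the inclusion, and the second to $gf$. The argument for $fg$ is symmetric. A union bound gives a $k$-matching.

*Step 3: safety.* Suppose $G$ is artifact-free. By Lemma 3, $q+\varepsilon\ge B^{-C_0}w'(\Delta')$ for some $C_0$. Since $B^C\varepsilon<1$, there is $t_0\in[\eta,\tau]$ with $w'(t_0)=3B^{C_0}\varepsilon$. Then $q\ge\varepsilon$ on $N'_{t_0}$, while $q(\{\Delta'>t_0-\eta\})\lesssim\varepsilon$.

Using the net of Step 1 and (1), we may add to the union bound the requirement $F(M^{(k)}+a)\subset N'_{t_0}$. The map $\pi G$ is defined on all of $N'_{t_0}$. So $g_0$, and hence $g$, extends to $M'$, and $\pi G\simeq g_0\pi'$ on $N'_{t_0}$. On $M^{(k)}$ we conclude that
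$$gf\simeq g_0f_0\simeq\pi GF(\cdot+a)=\pi(\cdot+a),$$
which is homotopic to the inclusion. ∎

### B.3 Transport between model densities

From now on $n\ge2d+4$. Fix a compactly supported diffeomorphism $\alpha$ of $\mathbb R^n$ isotopic to the identity. Fix also a bounded connected open set $U\supset N_{4\tau}\cup\alpha(N'_{4\tau})$. Both are specified later. A diffeomorphism is *tame* if it is supported in $U$ and has distortion $\lesssim1$.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[\frac12,\infty)$. For a domain $D$, choose a collar $\partial D\times[-1,1]$ with outward coordinate $t$. Let $\theta_D$ equal $\theta(t)$ on the collar, $0$ on the rest of $D$, and $1$ elsewhere.

A *pair* consists of fixed connected domains $D_1\subset\operatorname{int}D_2$ in $U$, with disjoint collars in $U$. Given heights $h_1,h_2\ge0$ with $h_1+h_2=H$, its *potential* is
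$$\Phi=h_1\theta_{D_1}+h_2\theta_{D_2}.$$

A smooth density $\rho$ is *admissible* for the pair if it equals $\varepsilon$ outside a fixed compact subset of $U$ and
$$\rho\asymp e^{-\Phi},\qquad|\nabla\rho|\lesssim\rho,\qquad\int(\rho-\varepsilon)=1.$$
A fixed diffeomorphism supported in $U$ carries admissible densities to admissible densities of the image pair. We may therefore change collars, or move a pair by a fixed isotopy, at bounded cost.

**Lemma 4 (Normal form).** There are probability densities $\bar p$ and $\bar q$, within total variation $\varepsilon$ of $p$ and $\alpha_\#q$, with the following property. Tame maps carry $\bar p+\varepsilon$ and $\bar q+\varepsilon$ to admissible densities for $(N_\tau,N_{2\tau})$ and $(\alpha N'_\tau,\alpha N'_{2\tau})$, respectively.

*Proof.* Multiply $p$ by a fixed cutoff that equals $1$ on $N_\tau$ and vanishes outside $N_{2\tau}$, and normalize. The result $\bar p$ is within $\varepsilon$ of $p$ and satisfies the displayed estimates of Lemma 3.

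Use radial collars of half-width $\tau/4$, so that the potential is a function $\Phi(t)$ of $t=\Delta(x)$. Put
$$\psi_0(t)=\sigma\,\omega^{-1}\big(t^2+\Phi(t)\big).$$
On $[0,4\tau]$ we have $\psi_0\le\tau$. Let $\psi=(1-\chi)\psi_0+\chi t$, where the fixed cutoff $\chi$ increases from $0$ to $1$ on $[3\tau,4\tau]$. Then $\dot\psi\asymp1$ and $|\ddot\psi|\lesssim1$. Near $0$, $\psi$ is $\sigma$ times a fixed smooth odd function.

Applying $\psi$ along normal rays gives a tame map with second derivatives $\lesssim1$. Since $w(\psi(t))\asymp e^{-\Phi(t)}$, the pullback of $\bar p+\varepsilon$ is admissible.

For $q$, truncate in the same way, push forward by $\alpha$, and conjugate the radial map by $\alpha$. ∎

This reduces the upper bounds to an exact transport problem. Suppose that $F$ is a diffeomorphism supported in $U$ with
$$F_\#(\bar p+\varepsilon)=\bar q+\varepsilon. \tag{2}$$
Then $F_\#\bar p-\bar q=\varepsilon(1_U-F_\#1_U)$, so $G=F^{-1}\alpha$ has error at most $(2+\operatorname{vol}U)\varepsilon$. The constant is removed by starting from a smaller $\varepsilon$. If $U=\operatorname{int}N$ and $\alpha(N')\subset U$, then $G(N')\subset N$, and $G$ is artifact-free by Lemma 3.

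**Lemma 5 (Rearrangement).** Let $1\le i\le n$. Let $\rho_0(\xi,v)$ and $\rho_1(\xi,v)$ be smooth and positive, where $\xi\in[0,2]$ and $v$ is a parameter. Assume that $|\nabla\rho_l|\lesssim\rho_l$, and that $\rho_l(\xi_1,v)\lesssim\rho_l(\xi_2,v)$ whenever $\xi_1\le\xi_2$. Put
$$I_l(\xi,v)=\int_0^\xi\rho_l(t,v)\,t^{i-1}dt,$$
and assume $I_0(2,v)=I_1(2,v)$. Define $R(\xi,v)$ by $I_1(R,v)=I_0(\xi,v)$. Then
$$\partial_\xi R\asymp\frac R\xi\asymp\left(\frac{\rho_0(\xi,v)}{\rho_1(R,v)}\right)^{1/i},\qquad|\nabla_vR|\lesssim1 .$$

*Proof.* The monotonicity assumption gives $I_l\lesssim\xi^i\rho_l$. Integrating only over $[(1-B^{-C})\xi,\xi]$ gives the reverse bound. This proves the estimate for $R/\xi$.

The estimate for $\partial_\xi R$ follows from $\rho_1R^{i-1}\partial_\xi R=\rho_0\xi^{i-1}$. Finally $|\nabla_vI_l|\lesssim I_l$, so
$$|\nabla_vR|\lesssim \frac{I_1(R,v)}{\rho_1(R,v)R^{i-1}}\lesssim R\le2.\qquad∎$$

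**Lemma 6 (Sweeping).** Any two admissible densities for the same pair are related by a tame map.

*Proof.* We first describe one sweep. Take a fixed coordinate box $[0,2]\times V$ in $U$ along whose $\xi$-lines $\Phi$ is nonincreasing. Suppose two admissible densities differ only in a fixed compact subset of its interior and have equal mass on each line.

Lemma 5 with $i=1$ transports one to the other by a map that is the identity near the boundary. We have $R=\xi$ for $\xi\le c$, and hence $R/\xi\asymp1$ throughout. So the map is tame.

Now let $\rho_0,\rho_1$ be admissible, and fix a cube $Q$ on which $\theta_{D_1}=0$. Take a fixed cutoff $\zeta$ supported in $U$. Let it equal $1$ on $D_2$, on its collar, and wherever either density differs from $\varepsilon$. Choose $\kappa\asymp1$ with $\kappa e^{-\Phi}\le\rho_0,\rho_1$, and put
$$\rho_*=\kappa\zeta e^{-\Phi}+(1-\zeta)\varepsilon .$$
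The excesses $\rho_l-\rho_*$ are nonnegative, compactly supported and of equal mass.

Through each point of $U$ there is an embedded arc in $U$ that ends in $Q$ and meets the collar regions $|t|\le\frac34$ only with $t$ strictly decreasing. This uses the connectedness of $U$, $D_2$ and $D_1$. A thin neighborhood of the arc is a box as above, with its final part in $Q$. Finitely many such boxes cover the support of $\zeta$.

Split each excess by a fixed partition of unity. In box coordinates, replace each piece $e$ in turn by $b(\xi)\int e\,d\xi$, where $b$ is a fixed bump of mass one in the final part of the box. Every intermediate density is at least $\rho_*$ and is admissible. So each replacement is a sweep.

Both excesses now lie in $Q$. Sweep once along each coordinate direction of $Q$. Each excess becomes its total mass times the same product of bumps, and the two densities coincide. ∎

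### B.4 Raising handles

The next lemma changes the topology of a superlevel set. It lowers the density on a handle of index $i$ by expanding the $i$ directions of its core equally.

**Lemma 7.** Let a new pair be obtained from $(D_1,D_2)$ by replacing one domain $D_l$ with $\tilde D_l\prec_kD_l$, where $k\ge1$. Let $\rho,\tilde\rho$ be admissible for the old and new potentials $\Phi,\tilde\Phi$. Then there is a diffeomorphism $T$ supported in $U$ with $T_\#\rho=\tilde\rho$, whose *gain* $\gamma(x)=\tilde\Phi(Tx)-\Phi(x)$ satisfies the following.

1. $\gamma\ge-O(\log B)$, $\ \|DT\|\lesssim e^{\gamma/k}$, and $\|DT^{-1}\|\lesssim1$.
2. At each $x$, either $\gamma(x)=O(\log B)$, or both $\Phi(x)$ and $\tilde\Phi(Tx)$ lie within $O(\log B)$ of $J_l$. Here $J_1=[0,h_1]$ and $J_2=[h_1,H]$.

*Proof.* First suppose there is one handle, of index $i\ge k$. Choose a Morse function $\varphi_0$ on $D_l\setminus\operatorname{int}\tilde D_l$ with a single critical point. After scaling and shifting, its range contains $[-10,10]$, and a Morse chart contains
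$$Z=\{(u,v)\in\mathbb R^i\times\mathbb R^{n-i}:|u|\le2,\ |v|\le3\},\qquad\varphi_0=-2+|v|^2-|u|^2 .$$

Choose smooth nonincreasing functions $\chi_1,\chi_2\ge0$ such that:

- $\chi_1(0)=4$, $\dot\chi_1>-1$, and $\chi_1=0$ on $[5,\infty)$;
- $\chi_2(0)=1$ and $\chi_2=0$ on $[1,\infty)$.

Put $\varphi_1=\varphi_0+\chi_1(|v|^2)\chi_2(|u|^2)$. On $Z$, its derivative in $|u|^2$ is negative and its derivative in $|v|^2$ is positive. So its only critical point is the origin, with value $2$.

It follows that $\{\varphi_0=0\}$ is isotopic to $\partial D_l$, and $\{\varphi_1=0\}$ is isotopic to $\partial\tilde D_l$. After fixed isotopies, we may assume that the two potentials agree outside $Z$, and that on $Z$
$$\Phi=\min J_l+h_l\theta(\varphi_0),\qquad\tilde\Phi=\min J_l+h_l\theta(\varphi_1).$$

Choose an admissible $\rho_0$ that equals $\kappa e^{-\Phi}\,du\,dv$ on $Z$, for a small fixed $\kappa>0$. To obtain it, multiply $e^{-\Phi}$ by a fixed function with values in $(0,1]$, small on $D_2$ and its collar and equal to $1$ outside a compact subset of $U$. Then restore the mass with a bump in $\{\theta_{D_1}=0\}\setminus Z$.

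Let $\rho_1=\rho_0$ outside $Z$. On $Z$ put
$$\rho_1=\kappa e^{-\tilde\Phi}+m(v)b(u),\qquad m(v)=\kappa\int\big(e^{-\Phi}-e^{-\tilde\Phi}\big)\,du\ \ge0,$$
where $b$ is a fixed radial bump of mass one in $1<|u|<2$.

Both exponentials are nondecreasing in $|u|$, and they agree for $|u|\ge1$. So $m$ and $|\nabla m|$ are $\lesssim$ their common value at $|u|=1$. Thus $\rho_1$ is admissible for $\tilde\Phi$, and $\rho_0,\rho_1$ have equal mass on each disc of constant $v$.

Apply Lemma 5 with $\xi=|u|$, and put $T_0(u,v)=(Ru/|u|,\,v)$. This map transports $\rho_0$ to $\rho_1$ and is the identity near $\partial Z$. It is a diffeomorphism across $u=0$, because $I_0/\xi^i$ and $I_1/\xi^i$ are smooth positive functions of $(u,v)$.

Since $I_1\le I_0$, we have $R\ge\xi$. Lemma 5 now shows that $\gamma\ge-O(\log B)$ and that the $u$-block of $DT_0$ has all singular values $\asymp e^{\gamma/i}$. The $v$-block is the identity, and the off-diagonal block is $\lesssim1$. This proves (1) for $T_0$. Property (2) holds because both potentials take values in $J_l$ on $Z$.

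Use Lemma 6 before and after $T_0$. A tame map between admissible densities has gain $O(\log B)$, by the change of variables formula.

For several handles, compose these maps. The gains add, and each is at least $-O(\log B)$, so (1) persists. For (2), consider the first and last times the point lies in one of the sets $Z$. With no handles, a fixed isotopy and Lemma 6 suffice. ∎

### B.5 The upper bounds for finite order

Let $k=r$ for Theorem 1 and $k=s$ for Theorem 2, with $k<\infty$. Take a $(k-1)$-matching $(f,g)$, safe in the second case.

- For Theorem 1, let $\alpha$ be the identity and $U$ a large ball. We use only that $U$ is contractible.
- For Theorem 2, let $U=\operatorname{int}N$. By Lemma 2, choose $\alpha$ to embed $N'$ in $U\simeq M$ in the homotopy class of the extension of $g$.

We transport both densities to one intermediate density, by maps that only expand up to factors $B^C$.

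*Step 1: an intermediate space.* Replace $M$ and $M'$ by homotopy equivalent complexes with one vertex and dimension at most $d$. Put $j=\max(1,\lfloor k/2\rfloor)$, so that $j\le d$. Let
$$P=M^{(k-1)},\qquad P'=M'^{(k-1)},\qquad A=M^{(j-1)}.$$
Gluing along $f|_A$, form
$$W=P\cup_AP',\qquad E=M\cup_AP',\qquad E'=P\cup_AM'.$$
All these complexes are connected and have dimension at most $d$.

Define $e':E'\to M'$ to be $f$ on $P$ and the identity on $M'$. By homotopy extension, there is a map $\iota\simeq\mathrm{id}_M$ that equals $gf$ on $A$. In the safe case, choose it to equal $gf$ on all of $P$. Define $e:E\to M$ to be $\iota$ on $M$ and $g$ on $P'$.

These maps have the following connectivities.

- **(a)** The maps $A\to P$ and $A\to P'$ are $(j-1)$-connected. The first is the inclusion of a skeleton. For the second, the matching makes $gf$ and $fg$, and hence $f$, induce isomorphisms on $\pi_i$ for $i\le j-1$.
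- **(b)** The maps $P\to M$, $P'\to M'$, $W\to E$ and $W\to E'$ add only cells of dimension at least $k$.
- **(c)** The maps $e$ and $e'$ are $j$-connected. Indeed, $M\to E$ and $M'\to E'$ are homotopy pushouts of the maps in (a), so they are $(j-1)$-connected. The maps $e,e'$ are left homotopy inverses to them.

*Step 2: realization by domains.* Use (F1) to choose a thin domain $D_X$ for each complex $X$, with $D_M=N_\tau$ and $D_{M'}=\alpha N'_\tau$. Use the same domain for equal complexes.

Realize the maps of Step 1 by untwisted embeddings into interiors, with $e$ realized by $D_E\to N_{2\tau}$. By Lemma 2, adjust $D_W\to D_E$ so that the two composites $D_P\to D_E$ agree. Then adjust $D_E\to N_{2\tau}$ so that the composite $N_\tau\to N_{2\tau}$ is the inclusion. Identifying domains with their images, we have
$$D_A\subset D_P\subset D_W\subset D_E\subset N_{2\tau},\qquad D_P\subset N_\tau\subset D_E.$$
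Lemma 1 gives
$$D_E\prec_{j+1}N_{2\tau},\qquad D_P\prec_kN_\tau,\qquad D_W\prec_kD_E,\qquad D_A\prec_jD_P .$$
When $k>d$, the maps in (b) are identities. The two middle relations then involve only collars, by Lemma 2.

The same construction works on the latent side, inside $\alpha N'_{2\tau}$. We obtain two copies of the pair $(D_A,D_W)$ in $U$.

The two embeddings $D_A\to D_W$ are homotopic, by the definition of $W$. The two embeddings $D_W\to U$ are also homotopic. For Theorem 1 this is because $U$ is contractible, and for Theorem 2 it is because $e=ge'$ on $W$. Two applications of Lemma 2 give a fixed diffeomorphism $\Theta$, supported in $U$, that carries the first copy of the pair to the second.

*Step 3: the transport.* Put $\Lambda=H/k$, $h_1=j\Lambda$ and $h_2=(k-j)\Lambda$. Apply Lemma 7 four times, in this order:
$$(N_\tau,N_{2\tau})\to(N_\tau,D_E)\to(D_P,D_E)\to(D_P,D_W)\to(D_A,D_W).$$
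Let $T$ be the composite, and let $\gamma_1,\dots,\gamma_4$ be the successive gains of a point. Then $\|DT^{-1}\|\lesssim1$, and
$$\log\|DT\|\le\frac{\gamma_1}{j+1}+\frac{\gamma_2+\gamma_3}{k}+\frac{\gamma_4}{j}+O(\log B). \tag{3}$$

The gains sum to the final potential minus the initial potential. Up to errors $O(\log B)$, they are nonnegative, and Lemma 7(2) leaves three cases.

- The fourth move ends at potential at most $h_1$. Then the total gain is at most $j\Lambda$, and every denominator in (3) is at least $j$.
- We have $\gamma_4=0$, and the first move starts at potential at least $h_1$. Then the total gain is at most $(k-j)\Lambda$, and both $j+1$ and $k$ are at least $k-j$.
- We have $\gamma_1=\gamma_4=0$. Then $\gamma_2+\gamma_3\le k\Lambda$.

In every case $\|DT\|\lesssim e^\Lambda=\varepsilon^{-1/k}$.

The latent side gives a map $T'$ with the same bounds. Choose its final density to be the image under $\Theta$ of the final density of $T$. Then $T'^{-1}\Theta T$ has distortion $\lesssim\varepsilon^{-1/k}$. Composing with the tame maps of Lemma 4 solves (2) with this distortion. ∎

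### B.6 The upper bounds for homotopy equivalent manifolds

Let $f,g$ be inverse homotopy equivalences. Take $U=\operatorname{int}N$, $h_1=H$ and $h_2=0$.

By Lemma 2, realize $f$ and $g$ by untwisted embeddings $N_\tau\to\operatorname{int}N'_\tau$ and $N'\to\operatorname{int}N_{2\tau}$ whose composite is the inclusion. Extend the second to $\alpha$, and put $D'=\alpha N'_\tau$. Then $N_\tau\subset D'\subset N_{2\tau}$. Let
$$Y_1=D'\setminus\operatorname{int}N_\tau,\qquad Y_2=N_{2\tau}\setminus\operatorname{int}D'.$$

We write gluing of cobordisms as juxtaposition, from the inside outward. Thus $Y_1Y_2$ is the cylinder on $\partial N_\tau$.

Realize $g$ once more by an untwisted embedding $N'_{\tau/2}\to\operatorname{int}N_\tau$, and let $Y_0$ be the complement in $N_\tau$ of the interior of its image. By Lemma 2, this embedding is isotopic in $D'$ to the restriction of $\alpha$. So $Y_0Y_1$ is the cylinder on $\partial D'$. Relative to the boundary,
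$$Y_0\cong Y_0Y_1Y_2\cong Y_2 .$$
Hence $Y_2Y_1$ is also the cylinder on $\partial D'$.

Let $m=\lceil H\rceil$ and $O=\mathbb R^n\setminus\operatorname{int}N_{2\tau}$. Consider the manifold
$$X=N_\tau\,(Y_1Y_2)^m\,Y_1Y_2\,O=N_\tau Y_1\,(Y_2Y_1)^m\,Y_2\,O .$$
The first expression is $\mathbb R^n$ with a cylinder of length $m$ inserted at $\partial N_\tau$. The second is $\mathbb R^n$ with such a cylinder inserted at $\partial D'$.

Choose the metric and both product structures on $X$ periodically. The two cylinder coordinates $\ell,\ell'$, extended by the constants $0$ and $m$, differ by at most $2$.

Compress each cylinder linearly onto the part $|t|\le\frac12$ of the corresponding collar, and squeeze the original collar smoothly into the remainder. This gives diffeomorphisms $\beta,\beta':X\to\mathbb R^n$. Their first two derivatives, and those of their inverses, are bounded by a polynomial in $m$. The potentials $\Phi,\Phi'$ of the two pairs in Lemma 4 satisfy
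$$|\Phi\circ\beta-\Phi'\circ\beta'|=H\,\big|\theta(\tfrac\ell m-\tfrac12)-\theta(\tfrac{\ell'}m-\tfrac12)\big|\le C .$$

So $\beta'\beta^{-1}$ is tame and carries admissible densities of the first pair to admissible densities of the second. Lemmas 4 and 6 now solve (2) with a tame $F$, and the resulting model is artifact-free. This completes the proofs of Theorems 1 and 2. ∎

### B.7 Proofs of the corollaries

*Corollary 1.* Theorem 2 shows that (1) implies (2). Since $\mathcal L\le\mathcal L_{\rm af}$, (2) implies (3). If (1) fails, then $r\le2d+1$, and Theorem 1 contradicts (3). ∎

*Corollary 2.* The lower bounds apply to each class separately.

For the upper bounds we use disjoint sets $U_i$. For Theorem 2, take $U_i=\operatorname{int}N_i$. For Theorem 1, Lemma 2 gives a diffeomorphism of $\mathbb R^n$ that carries the data tubes into disjoint open balls. Let the $U_i$ be the preimages of these balls.

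For each class, choose an untwisted embedding $N_i'\to U_i$. In Section B.5 any such embedding works when $U_i$ is contractible. In the other cases, use the one specified in Section B.5 or B.6. The images are disjoint, so Lemma 2 extends these embeddings to a single $\alpha$. The maps $F_i$ have disjoint supports and combine into one diffeomorphism with the largest of their distortions. ∎

## C Further discussion

The results concern the best model of a given distortion. They do not say that a particular architecture or training procedure finds it.

The exponents $r$ and $s$ do not depend on the ambient dimension, but the constant $C$ does. For fixed distributions, the bounds determine the power of $1/\varepsilon$ and leave the power of $\log(1/\varepsilon)$ open.

The condition $n\ge2d+4$ can always be met by appending noise coordinates. Below this range the lower bounds remain valid. Knotting and linking may then add further costs, which we do not determine.
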